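# THIN TAILS AND THE ACCURACY OF THE LIMIT LAW OF THE INTEGRATED EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

Consider one-stage stochastic programs with a fixed constraint set and an objective that is Lipschitz in a scalar random element. The largest error of the empirical optimal value over this class is a multiple of the Wasserstein distance between the empirical and the true distribution. If $\int\sqrt{F(1-F)}<\infty$, this distance, multiplied by $\sqrt N$, converges in law to an integral of the Brownian bridge. Kaňková and Houda use this limit in their comparison of thin and heavy tails. We determine how accurate it can be.

We assume an independent sample from an absolutely continuous distribution satisfying the integral condition, and denote by $\Delta_N$ the Kolmogorov distance to the limit. We prove that $\sqrt N\Delta_N$ is bounded in logarithmic mean if and only if the moment generating function is finite near zero. The Berry–Esseen rate $N^{-1/2}$ thus fails for every heavy-tailed distribution, even when all moments exist. For $r>2$, the rate $N^{-(1/2-1/r)}$ holds if and only if the weak $r$-th moment is finite. The proofs rest on a second-order expansion whose remainder, for thin tails, is $O(N^{-1})$ up to logarithms. The expansion also shows that $\Delta_N$ has exact order $(N\log N)^{-1/2}$ for the normal distribution and equals $N^{-1+o(1)}$ for the uniform one.

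*Keywords:* stochastic programming, empirical estimates, Wasserstein metric, integrated empirical process, thin and heavy tails, Berry–Esseen bound, lower bounds

*Classification:* 90C15, 60F05, 62G30

## 1. INTRODUCTION

Let $\xi$ be a real random variable with distribution function $F$, let $X\subset\mathbb R^n$ be a nonempty compact set, and let $g_0:\mathbb R^n\times\mathbb R\to\mathbb R$. We consider the problem

$$\text{to find}\quad \varphi(F,X):=\inf\{\mathbb E_F\,g_0(x,\xi)\mid x\in X\}\tag{1}$$

and its empirical version, in which $F$ is replaced by an empirical distribution function $F^N$. We use four assumptions. The first three are one-dimensional forms of assumptions made by Kaňková and Houda [15].

- **A.1** $g_0$ is uniformly continuous on $X\times\mathbb R$, and $g_0(x,\cdot)$ is $L$-Lipschitz for all $x\in X$.
- **A.2** $F^N$ is built from $N$ independent copies of $\xi$.
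- **A.3** $F$ is absolutely continuous.
- **A.4** $J:=\int_{-\infty}^{\infty}\sqrt{F(z)(1-F(z))}\,\mathrm dz<\infty$.

The analysis in [15] is based on the *integrated empirical process*

$$T_N:=\sqrt N\int_{-\infty}^{\infty}|F^N(z)-F(z)|\,\mathrm dz .$$

This statistic is the exact uniform error over the class A.1:

$$\sup_{g_0}|\varphi(F,X)-\varphi(F^N,X)|=LN^{-1/2}T_N.\tag{2}$$

Indeed, "$\le$" follows by integration by parts, and equality holds for $g_0(x,z)=L\int_0^z\operatorname{sign}(F-F^N)$.

Under A.2 and A.4, $T_N$ converges in law to $Z:=\int|B(F(z))|\,\mathrm dz$, where $B$ is a Brownian bridge. Put

$$H(t):=\mathbb P\{Z\le t\},\qquad \Delta_N:=\sup_t|\mathbb P\{T_N\le t\}-H(t)|.$$

By (2), $\Delta_N$ is the largest error in the confidence level when the limit law is used to bound the errors of all problems (1) simultaneously.

As in [15], $F$ has *thin tails* if its moment generating function is finite near zero, and *heavy tails* otherwise. The rates obtained in [15] depend only on moments, so they do not separate the log-normal distribution from the exponential one. Our aim is to find how far the limit theorem can be strengthened. Under A.2–A.4 we prove the following.

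1. The logarithmic means $(\log K)^{-1}\sum_{N\le K}N^{-1}(\sqrt N\Delta_N)$ are bounded if and only if $F$ has thin tails.
2. The series $\sum_N N^{-1/2}\Delta_N$ converges if and only if $F$ has bounded support.
3. For $r>2$, $\Delta_N=O(N^{-(1/2-1/r)})$ if and only if $\sup_{t>0}t^r\,\mathbb P\{|\xi|>t\}<\infty$.

The main tool is an expansion in terms of

$$b_N:=\mathbb EZ-\mathbb ET_N,\qquad \rho_N:=\int_{-\infty}^\infty\min\big\{\sqrt{F(z)(1-F(z))},\,N^{-1/2}\big\}\,\mathrm dz .$$

We show that $\mathbb P\{T_N\le t\}=H(t+b_N)$ up to an error $\rho_N^2$ times a power of $\log N$. For thin tails this error is far below $N^{-1/2}$. We then show that, whenever the support is unbounded, $|b_N|$ has order $\rho_N$ on average.

Section 2 reviews earlier work. Section 3 contains the auxiliary assertions, and Section 4 the main theorems. Section 5 gives exact asymptotics for particular distributions, and Section 6 discusses the results.

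## 2. SHORT SURVEY OF EARLIER RESULTS

The limit theorem is due to del Barrio, Giné and Matrán. It appears in [15] as Proposition 3.12.

**Theorem 2.1.** (del Barrio, Giné and Matrán [1]) Under A.2 and A.4, $T_N$ converges in law to $Z$.

The rates for optimal values in [15] are derived from the next assertion.

**Theorem 2.2.** (Kaňková and Houda [15, Proposition 3.10]) Assume A.2, A.3 and $\mathbb E|\xi|^r<\infty$. If $0<\beta<1/2-1/r$, then $N^{\beta-1/2}T_N\to0$ in probability.

A finite moment of order $r>2$ implies A.4, so Theorem 2.1 already extends Theorem 2.2 to every $\beta<1/2$. What is left to improve is the accuracy of the limit law, which [15] examines by simulation. We shall see that $1/2-1/r$ is the exact exponent for that question.

Two-sided bounds for $\mathbb ET_N$ are given by Bobkov and Ledoux [6]. Further limit theorems can be found in [4, 8], and a recent survey in [2]. The usual route to a rate is the following coupling. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, and let $\alpha(u)=\alpha_N(u):=N^{-1/2}\sum_{i\le N}(\mathbf 1\{U_i\le u\}-u)$.

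**Theorem 2.3.** (Komlós, Major and Tusnády [16]) There are absolute constants $c,C>0$ such that, for each $N$, the process $\alpha_N$ can be coupled with a Brownian bridge $B^*$ so that
$$\mathbb P\{\sqrt N\|\alpha_N-B^*\|_\infty>C\log N+x\}\le Ce^{-cx},\qquad x>0.$$

For bounded support and bounded $H'$, this yields $\Delta_N=O(N^{-1/2}\log N)$. Weighted couplings [7] handle unbounded support, and Mason [17] applied them to the Wasserstein distance. Bounds on the uniform distance between paths cannot go below $N^{-1/2}$, the size of a jump of $\alpha_N$, and they give no lower bound for $\Delta_N$. Expansions of higher order are known for the Cramér–von Mises statistic and other smooth functionals [3, 11], but the $\mathcal L_1$ norm lacks the required smoothness. We know of no published lower bound for $\Delta_N$, and of no published upper bound of smaller order than $N^{-1/2}$.

The form of our criteria is modelled on the converse results of Ibragimov [14], Heyde [13] and Hall [12] for sums of real random variables. The proof of the expansion combines the dyadic scheme of [16] with Lindeberg's replacement method. We also use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [18]:

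$$\mathbb P\{\|\alpha_N\|_\infty\ge x\}\le2e^{-2x^2}.\tag{3}$$

## 3. DEFINITIONS AND AUXILIARY ASSERTIONS

Assumptions A.2–A.4 hold throughout this section. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $Q$ be the quantile function of $F$, let $\mu=\mathrm dQ$ be its Stieltjes measure on $(0,1)$, and let $\sigma(u):=\sqrt{u(1-u)}$. Taking $Q(U_i)$ as the sample, we have

$$T_N=\int|\alpha|\,\mathrm d\mu,\qquad Z=\int|B|\,\mathrm d\mu,\qquad J=\int\sigma\,\mathrm d\mu .$$

For real $K\ge1$ put

$$R(K):=\int\min\{1,\sqrt K\sigma\}\,\mathrm d\mu .$$

Then $\rho_N=N^{-1/2}R(N)$. The function $R$ is nondecreasing, $R(1)=J$, and $R(tK)\le\sqrt t\,R(K)$ for $t\ge1$.

### 3.1. The bias

For fixed $u$ let $S_N:=\sum_{i\le N}(\mathbf 1\{U_i\le u\}-u)$. Then

$$b_N=N^{-1/2}\int d_N\,\mathrm d\mu,\qquad\text{where}\quad d_N(u):=\sigma(u)\sqrt{2N/\pi}-\mathbb E|S_N|=d_N(1-u).\tag{4}$$

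**Lemma 3.1.** Let $\lambda=N\sigma(u)^2$. Then

$$|d_N(u)|\le C\min\{\lambda^{1/2},\lambda^{-1/2}\},\qquad\text{and hence}\quad |b_N|\le C\rho_N.\tag{5}$$

If $\lambda\ge2$ and $x$ is the fractional part of $Nu$, then

$$d_N(u)=\sqrt{\frac{2\lambda}\pi}\left(\frac{x^2-x+1/6}{2\lambda}-\frac1{12N}\right)+O(\lambda^{-3/2}).\tag{6}$$

*Proof.* For $\lambda<2$ use $\mathbb E|S_N|\le\sqrt\lambda$. Otherwise let $k=\lfloor Nu\rfloor$. De Moivre's formula [9] states that $\mathbb E|S_N|=2u(N-k)\binom Nk u^k(1-u)^{N-k}$. By Stirling's formula this equals

$$\sqrt{\frac{2\lambda}\pi}\Big(1+\frac x{N(1-u)}\Big)^{1/2}\Big(1-\frac x{Nu}\Big)^{-1/2}\exp\Big\{-\frac{x^2}{2\lambda}+\frac1{12N}-\frac1{12\lambda}+O(\lambda^{-2})\Big\}.$$

Expanding gives (6), which implies (5). □

The function $d_N$ changes sign, so the integral in (4) may cancel. Averaging over $N$ removes this cancellation. Define

$$\chi(\theta):=\theta+e^{-\theta}-1,\qquad \psi(q):=\sqrt{2/q}-2/\chi^{-1}(q),\qquad\theta,q>0 .$$

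Since $\chi(\theta)<\theta^2/2$, the function $\psi$ is positive. It is continuous, $\psi(0+)=1/3$, and $\psi(q)\sim\sqrt{2/q}$ as $q\to\infty$. Hence $\psi(q)\ge c\min\{1,q^{-1/2}\}$.

Let $P_\lambda$ be a Poisson variable with mean $\lambda$, and put $d(\lambda):=\sqrt{2\lambda/\pi}-\mathbb E|P_\lambda-\lambda|$. The next proof uses a first-passage computation of the kind familiar from corrected diffusion approximations [19].

**Lemma 3.2.** For $u\in(0,1)$, $K\ge1$ and $q>0$,

$$\sum_{N\ge1}e^{-N/K}\frac{d_N(u)}N\ge c\min\{1,\sqrt K\sigma(u)\}-C\sigma(u),\tag{7}$$

$$\int_0^\infty e^{-q\lambda}\,d(\lambda)\,\frac{\mathrm d\lambda}\lambda=\psi(q).\tag{8}$$

*Proof.* By symmetry let $u\le1/2$, and write $\sigma=\sigma(u)$. The Kac–Spitzer identity [20] states that $\mathbb E\max_{0\le j\le n}(-S_j)=\sum_{N\le n}\mathbb E(-S_N)^+/N$. Let $\varepsilon>0$, and let $\nu_x$ be the first $j$ with $-S_j\ge x$. Apply the identity at an independent random time that is at least $n$ with probability $e^{-\varepsilon n}$. This gives

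$$\sum_{N\ge1}e^{-\varepsilon N}\frac{\mathbb E|S_N|}{2N}=\int_0^\infty\mathbb Ee^{-\varepsilon\nu_x}\,\mathrm dx .$$

Let $\theta>0$ solve $k_u(\theta)=\varepsilon$, where $k_u(\theta):=\theta u+\log(1-u+ue^{-\theta})$. The martingale $e^{-\theta S_j-\varepsilon j}$ is bounded up to time $\nu_x$, and the overshoot at that time is at most $u$. Optional stopping gives $e^{-\theta(x+u)}\le\mathbb Ee^{-\varepsilon\nu_x}\le e^{-\theta x}$. So the integral lies between $1/\theta-u$ and $1/\theta$. Since $u\le\sigma$ and $\sum_Ne^{-\varepsilon N}N^{-1/2}=\sqrt{\pi/\varepsilon}+O(1)$, we obtain

$$\sum_{N\ge1}e^{-\varepsilon N}\frac{d_N(u)}N=\sigma\sqrt{2/\varepsilon}-\frac2\theta+O(\sigma).\tag{9}$$

Let $u\le1/4$. By Jensen's inequality $1-u+ue^{-y}\ge e^{-uy}$, so for $y\ge0$

$$k_u''(y)=\frac{\sigma^2e^{-y}}{(1-u+ue^{-y})^2}\le\sigma^2e^{-y/2}.$$

Integrating twice gives $\varepsilon\le4\sigma^2\chi(\theta/2)$. The right side of (9) is therefore at least $\frac12\psi(\varepsilon/4\sigma^2)-C\sigma$, which proves (7). For $1/4<u\le1/2$ the series in (7) is bounded by (5), so (7) holds after enlarging $C$.

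For (8), take $\varepsilon=qu$ and let $u\to0$. Then $k_u/u\to\chi$, so the right side of (9) tends to $\psi(q)$. The left side equals $\int_0^\infty e^{-qNu}d_N(u)(Nu)^{-1}\mathrm d\lambda$ with $N=\lceil\lambda/u\rceil$. The integrand tends to $e^{-q\lambda}d(\lambda)/\lambda$ and is dominated by $Ce^{-q\lambda}\lambda^{-1/2}$. □

**Proposition 3.3.** Let $A(K):=\sum_{N\le K}N^{-1/2}|b_N|$. For all $K\ge1$,
$$cR(K)-CJ\le A(K)\le CR(K).$$

*Proof.* By (5), $\sum_{N\le K}|d_N(u)|/N\le C\min\{1,\sqrt K\sigma(u)\}$, which gives the upper bound.

Next integrate (7) with respect to $\mu$. For every integer $m\ge1$,

$$cR(K)-CJ\le A(mK)+\sum_{j\ge m}e^{-j}A((j+1)K)\le A(mK)+CR(K)\sum_{j\ge m}e^{-j}\sqrt{j+1}.$$

Fix $m$ so that the last term is at most $cR(K)/2$. Since $R(K)\ge R(mK)/\sqrt m$, the lower bound follows for arguments at least $m$. For smaller arguments it is trivial, because there $R\le\sqrt mJ$. □

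### 3.2. Smooth test functions

In this subsection $N\ge8$. For numbers, $a\lesssim b$ means $|a|\le Cb\log^CN$. For a random variable $V$, the notation $V\prec b$ means

$$(\mathbb E|V|^p)^{1/p}\le Cb\,(p\log N)^C\quad\text{for all }p\ge1 .$$

Such bounds can be multiplied. They are preserved by conditional expectations and by maxima of at most $N$ variables.

Let $W$ be a Brownian bridge, let $b\ge N^{-1/2}$, and let $V\prec a$ and $V'\prec b$, with arbitrary dependence. Then

$$\mathbb E\frac{|V|}{(1+|W(u)|/b)^2}\lesssim\frac{ab}{\sigma(u)},\qquad \mathbb E|V|\mathbf 1\{|W(u)|\le|V'|\}\lesssim\frac{ab}{\sigma(u)}.\tag{10}$$

For the first bound, note that $(1+|W(u)|/b)^{-2}$ is at most $1$ and has mean at most $b/\sigma(u)$, and apply Hölder's inequality with $p=\log N$. The second follows because the indicator is at most $(1+|V'|/b)^2(1+|W(u)|/b)^{-2}$.

Below, $G$ is a standard normal variable and $\phi$ is its density.

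**Lemma 3.4.** Let $1/N\le h\le1$, let $n$ be binomial with parameters $N,h$, and let $\zeta:=n/(Nh)-1$. Given $n$, let $\eta$ be $(Nh)^{-1/2}$ times a sum of $n$ independent symmetric signs. Put

$$\mathcal K(y):=\mathbb E[(\eta-y)^+\mid n]-\mathbb E(G-y)^+-\tfrac12\zeta\phi(y).$$

Then $\mathcal K$ is even, $\zeta\prec(Nh)^{-1/2}$, and $\sup_y(1+|y|)^2|\mathcal K(y)|\prec(Nh)^{-1}$.

*Proof.* Evenness follows from $2x^+=x+|x|$ and symmetry. The bound on $\zeta$ follows from Bernstein's inequality.

Let $\Sigma_n$ be a sum of $n\ge1$ signs. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}\mathrm dt$ gives

$$|\mathbb E(\Sigma_n-y)^+-\mathbb E(\sqrt nG-y)^+|\le\frac1\pi\int_0^\infty|\cos^nt-e^{-nt^2/2}|\frac{\mathrm dt}{t^2}\le\frac C{\sqrt n}.$$

Here we used that $|\cos^nt-e^{-nt^2/2}|\le Cnt^4e^{-nt^2/2}$ on $(0,1]$, and that $|\cos t|^n$ has integral $O(n^{-1/2})$ over a period.

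The function $v\mapsto\mathbb E(\sqrt vG-y)^+$ has derivative $\phi(y)/2$ at $v=1$. Its second derivative is bounded on $[1/2,3/2]$, uniformly in $y$. Hence, if $|\zeta|\le1/2$,

$$|\mathcal K(y)|\le C\big((Nh)^{-1}+\zeta^2\big).$$

If $|\zeta|>1/2$, the same bound follows from $|\mathcal K|\le\sqrt{1+\zeta}+1+|\zeta|$.

Hoeffding's inequality also gives $|\mathcal K(y)|\le Cve^{-y^2/2v}$ with $v=2+|\zeta|\prec1$. Use the first bound for $y^2\le4v\log N$ and the second otherwise. □

We now define processes intermediate between $B$ and $\alpha$. Take $(\alpha,B^*)$ from Theorem 2.3, independent of $B$. For a finite grid $\mathcal G\subset[0,1]$ containing $0$ and $1$, let $\Pi_{\mathcal G}$ denote linear interpolation on $\mathcal G$. Put

$$Y_{\mathcal G}:=\Pi_{\mathcal G}\alpha+(B-\Pi_{\mathcal G}B),\qquad W_{\mathcal G}:=\Pi_{\mathcal G}B^*+(B-\Pi_{\mathcal G}B).$$

The process $B-\Pi_{\mathcal G}B$ consists of independent bridges on the cells of the grid, and it is independent of $\Pi_{\mathcal G}B$. Thus $W_{\mathcal G}$ is a Brownian bridge, and

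$$\|Y_{\mathcal G}-W_{\mathcal G}\|_\infty\le\|\alpha-B^*\|_\infty\prec N^{-1/2}.\tag{11}$$

Let $\mu_0$ be the restriction of $\mu$ to $\{\sigma^2\ge1/N\}$. Its total mass $M$ satisfies $M\le\sqrt N\rho_N$. Write $\Phi(w):=\int|w|\,\mathrm d\mu_0$, and let $\mathcal F_\tau$ be generated by $\alpha$ and $B$ on $[0,\tau]$.

**Lemma 3.5.** Let $f\in C^2(\mathbb R)$ satisfy $|f''|\le1$ and $\mathbb Ef'(\Phi(B))=0$. Let $\tau\in[1/N,1/2]\cup\{1\}$. There is an even functional $\Psi$ of the path on $[0,\tau]$, which is $M$-Lipschitz in the supremum norm and has the following properties.

1. $\Psi(W)\prec M\sqrt\tau$ for every Brownian bridge $W$.
2. If $Y$ is $\alpha$, or $B$, or $Y_{\mathcal G}$ with $\tau\in\mathcal G$, then
$$\Psi(Y)\prec M\sqrt\tau,\qquad\mathbb E[f'(\Phi(Y))\mid\mathcal F_\tau]-\Psi(Y)\prec MN^{-1/2}.$$

*Proof.* Extend a path $w$ from $[0,\tau]$ to $[0,1]$ by $w(\tau)(1-v)/(1-\tau)$ plus a Brownian bridge on $[\tau,1]$. Let $\Psi(w)$ be the mean of $f'\circ\Phi$ at the extended path. For $\tau=1$ take $\Psi=f'\circ\Phi$. This functional is even and $M$-Lipschitz.

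By the Markov property, $\Psi(B)=\mathbb E[f'(\Phi(B))\mid\mathcal F_\tau]$, so $\mathbb E\Psi(B)=0$. Therefore
$$|\Psi(w)|\le M\Big(\sup_{[0,\tau]}|w|+\mathbb E\sup_{[0,\tau]}|B|\Big).$$
With (11), this gives both bounds by $M\sqrt\tau$.

It remains to prove the last bound for $\tau\le1/2$ and $Y\in\{\alpha,Y_{\mathcal G}\}$. Given $\mathcal F_\tau$, the interval $(\tau,1]$ contains $m=N(1-\tau)-\sqrt N\alpha(\tau)$ independent uniform points. On this interval

$$\alpha(v)=\alpha(\tau)\frac{1-v}{1-\tau}+\sqrt{\frac mN}\;\alpha'_m\Big(\frac{v-\tau}{1-\tau}\Big),$$

where $\alpha'_m$ is a uniform empirical process, taken to be zero if $m=0$. By Theorem 2.3, the last term can be coupled with a Brownian bridge on $[\tau,1]$ with conditional mean uniform error at most

$$CN^{-1/2}\log N+C\big|\sqrt{m/N}-\sqrt{1-\tau}\big|\le CN^{-1/2}(\log N+|\alpha(\tau)|).$$

This proves the bound for $\alpha$. For $Y_{\mathcal G}$, interpolate both coupled processes and add $B-\Pi_{\mathcal G}B$, whose restriction to $[\tau,1]$ is independent of $\mathcal F_\tau$. The error does not increase, and the Gaussian process is again a bridge on $[\tau,1]$. □

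**Proposition 3.6.** For every $f\in C^2(\mathbb R)$ with $|f''|\le1$,

$$\big|\mathbb Ef(T_N)-\mathbb Ef(Z)+b_N\,\mathbb Ef'(Z)\big|\le C\rho_N^2\log^CN .$$

*Proof.* Adding a linear function to $f$ does not change the left side, so we assume $\mathbb Ef'(\Phi(B))=0$. By Minkowski's inequality, $T_N-\Phi(\alpha)$ and $Z-\Phi(B)$ have $L_2$ norms at most $\rho_N$. Thus $|\mathbb Ef'(Z)|\le\rho_N$. By (5), it is enough to prove $\mathbb Ef(T_N)-\mathbb Ef(Z)\lesssim\rho_N^2$.

We write out the estimates for $u\le1/2$. The other half of $(0,1)$ is treated by the reflection $u\mapsto1-u$.

*Step 1: the extreme tails.* By Taylor's formula,

$$\mathbb Ef(T_N)=\mathbb Ef(\Phi(\alpha))+\mathbb E\big[f'(\Phi(\alpha))(T_N-\Phi(\alpha))\big]+O(\rho_N^2).$$

The part of $T_N-\Phi(\alpha)$ coming from $u\le1/2$ is $\mathcal F_{2/N}$-measurable. By Lemma 3.5 and the Cauchy–Schwarz inequality, the middle term is $\lesssim MN^{-1/2}\rho_N\le\rho_N^2$. The same argument applies to $Z$. It remains to show that

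$$\mathbb Ef(\Phi(\alpha))-\mathbb Ef(\Phi(B))\lesssim M^2/N.\tag{12}$$

Start with $\mathcal G=\{0,1\}$, for which $Y_{\mathcal G}=B$. Bisect the cells one at a time, level by level, until all have the same length in $[1/N,2/N)$.

*Step 2: one bisection.* Let $I=(\tau-h,\tau)$ be the cell being bisected, and let $\mathcal G^+$ be the new grid. We may assume that $\tau\le1/2$ or $I=(0,1)$. Put $\Lambda(u):=h^{-1/2}\operatorname{dist}(u,I^c)$. For $u\in I$,

$$\Lambda(u)\le\sqrt h,\qquad\Lambda(u)\sqrt\tau\le2\sqrt h\,\sigma(u).\tag{13}$$

The second inequality follows from $u\ge\tau/2$ when $\tau\ge2h$, and from $\Lambda(u)\sqrt\tau=\min\{u,h-u\}$ when $\tau=h$.

Let $Y^\circ:=\Pi_{\mathcal G}\alpha+B-\Pi_{\mathcal G^+}B$. Then

$$Y:=Y_{\mathcal G}=Y^\circ+G\Lambda,\qquad Y^+:=Y_{\mathcal G^+}=Y^\circ+\eta\Lambda .$$

Here $G$ is standard normal and independent of $(\alpha,B^*,B-\Pi_{\mathcal G^+}B)$. The variable $\sqrt{Nh}\,\eta$ is the difference between the numbers of sample points in the two halves of $I$. Given $Y^\circ$ and the number $n$ of points in $I$, it has the law described in Lemma 3.4.

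Put $\ell(y):=\Phi(Y^\circ+y\Lambda)$ and $\tilde f:=f\circ\ell$. The function $\ell$ is convex, with Lipschitz constant $a:=\int\Lambda\,\mathrm d\mu_0\le\sqrt h\,\mu_0(I)$. The measure $\mathrm d\ell'$ is the image of $2\Lambda\,\mathrm d\mu_0$ under $u\mapsto-Y^\circ(u)/\Lambda(u)$. Conditionally on $Y^\circ$ and $n$,

$$\mathbb E\tilde f(\eta)-\mathbb E\tilde f(G)=\tfrac12\zeta\,\mathbb E[G\tilde f'(G)]+\int\mathcal K\,\mathrm d\tilde f'.$$

Indeed, this identity holds for affine functions and for the functions $(\cdot-y)^+$. It extends to $\tilde f$ by integration, since the variation of $\tilde f'$ grows at most linearly.

We have $\mathrm d\tilde f'=f''(\ell)(\ell')^2\mathrm dy+f'(\ell)\,\mathrm d\ell'$. By Lemma 3.4, the first part contributes $\prec a^2/(Nh)$. In the second part, replace $f'(\ell(y))$ by $f'(\ell(G))=f'(\Phi(Y))$. These differ by at most $a(|y|+|G|)$, and $\mathrm d\ell'$ has mass $2a$. So the replacement also costs $\prec a^2/(Nh)\le\mu_0(I)^2/N$.

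Thus, up to an error $\lesssim\mu_0(I)^2/N$,

$$\mathbb Ef(\Phi(Y^+))-\mathbb Ef(\Phi(Y))=\int_I\mathbb E\big[f'(\Phi(Y))(V_u+V'_u)\big]\,\mu_0(\mathrm du),\tag{14}$$

where

$$V_u:=2\Lambda(u)\,\mathcal K\big(Y^\circ(u)/\Lambda(u)\big),\qquad V'_u:=\tfrac12\Lambda(u)\,\zeta G\operatorname{sign}Y(u).$$

Both variables are $\mathcal F_\tau$-measurable and $\prec N^{-1/2}$. By Lemma 3.5, replacing $f'(\Phi(Y))$ by $\Psi(Y)$ changes the integrand of (14) by $\lesssim M/N$. We estimate the two resulting terms, writing $W:=W_{\mathcal G}$.

*Step 3: the term $V_u$.* By (11), $Y^\circ(u)-W(u)\prec\sqrt h$. Lemma 3.4 and $\Lambda\le\sqrt h$ then give

$$|V_u|\,\big(1+|W(u)|/\sqrt h\big)^2\prec\Lambda(u)/(Nh).$$

By (10) and (13),

$$\mathbb E|\Psi(Y)V_u|\lesssim M\sqrt\tau\cdot\frac{\Lambda(u)}{Nh}\cdot\frac{\sqrt h}{\sigma(u)}\le\frac{2M}N .$$

*Step 4: the term $V'_u$.* Here the leading part vanishes by symmetry. We have $\zeta=(Y(\tau)-Y(\tau-h))/(h\sqrt N)$. Define $\zeta^*$ by the same formula with $W$ in place of $Y$. By (11), $\zeta-\zeta^*\prec(Nh)^{-1}$.

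Both $\zeta^*$ and $G$ are linear functionals of $W$, and $\Psi$ is even. Since $-W$ has the law of $W$,

$$\mathbb E[\Psi(W)\,\zeta^*G\operatorname{sign}W(u)]=0 .$$

Consequently $2\,\mathbb E[\Psi(Y)V'_u]=\Lambda(u)(E_1+E_2+E_3)$, where

$$\begin{aligned}
E_1&:=\mathbb E\big[(\Psi(Y)-\Psi(W))\,\zeta G\operatorname{sign}Y(u)\big],\\
E_2&:=\mathbb E\big[\Psi(W)\,\zeta G\,(\operatorname{sign}Y(u)-\operatorname{sign}W(u))\big],\\
E_3&:=\mathbb E\big[\Psi(W)(\zeta-\zeta^*)\,G\operatorname{sign}W(u)\big].
\end{aligned}$$

By (11), $E_1\lesssim M/(N\sqrt h)$. The signs in $E_2$ differ only if $|W(u)|\le\|Y-W\|_\infty$. Hence (10) gives $E_2\lesssim M\sqrt\tau/(N\sqrt h\,\sigma(u))$.

For $E_3$, put $W^\circ:=W-G\Lambda$. The variable $G$ is independent of $(W^\circ,\zeta,\zeta^*)$. So $E_3$ becomes zero if $\Psi(W)\operatorname{sign}W(u)$ is replaced by $\Psi(W^\circ)\operatorname{sign}W^\circ(u)$. Moreover, $\Psi(W)-\Psi(W^\circ)\prec M\sqrt h$, and the two signs differ only if $|W(u)|\le|G|\sqrt h$. By (10),

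$$E_3\lesssim\frac{M\sqrt h}{Nh}+\frac{M\sqrt\tau}{Nh}\cdot\frac{\sqrt h}{\sigma(u)} .$$

By (13), $\Lambda(u)E_i\lesssim M/N$ for $i=1,2,3$.

One bisection therefore changes $\mathbb Ef(\Phi(Y))$ by $\lesssim\mu_0(I)M/N$. The cells of one level are disjoint, and there are at most $\log_2N$ levels. All bisections together cost $\lesssim M^2/N$.

*Step 5: the finest grid.* Let $\mathcal G$ be the final grid, and write $Y=Y_{\mathcal G}$, $W=W_{\mathcal G}$, $\bar\alpha=\Pi_{\mathcal G}\alpha$. Let $\delta$ be either $\alpha-\bar\alpha$ or $Y-\bar\alpha$. In both cases $\|\delta\|_\infty\prec N^{-1/2}$ and $\mathbb E[\delta(u)\mid\bar\alpha]=0$. By Taylor's formula, up to an error $\lesssim M^2/N$,

$$\mathbb Ef(\Phi(\bar\alpha+\delta))-\mathbb Ef(\Phi(\bar\alpha))=\int\mathbb E[f'(\Phi(\bar\alpha))V''_u]\,\mu_0(\mathrm du),$$

where $V''_u:=|\bar\alpha(u)+\delta(u)|-|\bar\alpha(u)|-\delta(u)\operatorname{sign}\bar\alpha(u)$.

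Let $\tau$ be the right end of the cell containing $u$. Then $V''_u$ is $\mathcal F_\tau$-measurable, and

$$0\le V''_u\le2|\delta(u)|\,\mathbf 1\{|\bar\alpha(u)|\le|\delta(u)|\}.$$

Replace $f'(\Phi(\bar\alpha))$ by $f'(\Phi(Y))$, and then by $\Psi(Y)$. Each replacement changes the integrand by $\lesssim M/N$. Since $W(u)-\bar\alpha(u)\prec N^{-1/2}$, relation (10) gives

$$\mathbb E|\Psi(Y)V''_u|\lesssim\frac{M\sqrt\tau}{N\sigma(u)}\le\frac{2M}N .$$

The last inequality holds because $\tau\le u+2/N\le4\sigma(u)^2$ on the support of $\mu_0$.

Thus $\mathbb Ef(\Phi(\alpha))$ and $\mathbb Ef(\Phi(Y))$ both differ from $\mathbb Ef(\Phi(\bar\alpha))$ by $\lesssim M^2/N$. This proves (12). □

### 3.3. Characteristic functions

**Proposition 3.7.** There are $c_F,C_F>0$, depending only on $F$, such that

$$|\mathbb Ee^{itT_N}|\le C_F\exp(-c_F|t|^{2/3})\qquad\text{for all }N\text{ and }|t|\le N.$$

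*Proof.* We may assume that $|t|$ is large. By A.3, $F(Q(u))=u$ for all $u$, and $F$ has a finite derivative at $Q(u)$ for almost every $u$. Hence $0<Q'<\infty$ almost everywhere. It follows that there are $a,h_0>0$ and a set $E\subset(1/4,3/4)$ of positive outer measure such that

$$|Q(v)-Q(u)-a(v-u)|\le a|v-u|/100\qquad\text{for }u\in E,\ |v-u|\le h_0 .$$

Divide $(0,1]$ into $k:=\lceil|t|^{2/3}\rceil$ cells of length $h=1/k$. As $|t|\to\infty$, we have $h\to0$ and $Nh\to\infty$, uniformly in $N\ge|t|$. Given the numbers of points in all cells, the contributions $\int_I|\alpha|\,\mathrm d\mu$ of the cells are independent.

Call a cell *regular* if it meets $E$. If $U$ is uniform on a regular cell, then $Q(U)$ has range at most $2ah$ and standard deviation at least $ah/4$. Also $2ah|t|/\sqrt N\le1$. Symmetrization and the inequality $1-\cos x\ge x^2/3$ on $[-1,1]$ give

$$\big|\mathbb Ee^{itQ(U)/\sqrt N}\big|^2\le1-\frac{a^2t^2h^2}{24N}.$$

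Since $t^2h^3\ge1/8$, it follows that

$$\big|\mathbb Ee^{itQ(U)/\sqrt N}\big|^n\le e^{-a^2/768}=:1-3\varepsilon\qquad\text{for }n\ge Nh/2.\tag{15}$$

Choose $y>1$ with $2e^{-(y-1)^2}\le\varepsilon$. Call a regular cell $(v,v+h]$ *good* if

$$|\alpha(v)|\ge y\sqrt h,\qquad|\alpha(v+h)-\alpha(v)|\le\sqrt h .$$

A good cell contains between $Nh/2$ and $2Nh$ points. By (3), applied within the cell, $\alpha$ keeps its sign there with conditional probability at least $1-\varepsilon$. On that event, the contribution of the cell equals $\pm N^{-1/2}\sum_{U_i\in I}Q(U_i)$ plus a constant, where the sign and the constant are determined by the counts. By (15), its conditional characteristic function has modulus at most $1-3\varepsilon+2\varepsilon$. Therefore

$$|\mathbb Ee^{itT_N}|\le\mathbb E(1-\varepsilon)^{\#\{\text{good cells}\}}.$$

There are at least $c_1k$ disjoint pairs, each consisting of a regular cell and its left neighbour, where $c_1>0$ depends only on $E$. Reveal the counts from left to right, and let $u$ be the left end of a pair.

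Suppose that $|\alpha(u)|\le h^{-1/2}$. Given the past, the next two increments of $\alpha$, divided by $\sqrt h$, have mean $-\alpha(u)\sqrt h/(1-u)\in[-4,4]$. By the central limit theorem for multinomial counts, their centred joint law tends uniformly to the standard normal law on $\mathbb R^2$. The regular cell is good if the first scaled increment exceeds $y$ in the direction of $\alpha(u)$ and the second lies in $[-1,1]$. So it is good with conditional probability at least some $p_0>0$.

Successive conditioning and (3) now give

$$|\mathbb Ee^{itT_N}|\le(1-\varepsilon p_0)^{c_1k}+\mathbb P\{\|\alpha\|_\infty>h^{-1/2}\}\le(1-\varepsilon p_0)^{c_1k}+2e^{-2k}.\qquad\square$$

## 4. ACCURACY OF THE LIMIT LAW

From now on, constants implied by $O(\cdot)$ may depend on $F$.

### 4.1. The second-order expansion

**Theorem 4.1.** Let A.2–A.4 be fulfilled. Then $H$ has bounded derivatives of all orders, and

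$$\sup_t\big|\mathbb P\{T_N\le t\}-H(t+b_N)\big|=O(\rho_N^2\log^CN),\tag{16}$$

where $C$ is an absolute constant. Consequently, with $m_F:=\max_tH'(t)$,

$$\Delta_N=m_F|b_N|+O(\rho_N^2\log^CN).\tag{17}$$

*Proof.* By Theorem 2.1, the bound of Proposition 3.7 holds for $\mathbb Ee^{itZ}$ for all real $t$. This gives the smoothness of $H$.

Apply Proposition 3.6 to the real and imaginary parts of $t^{-2}e^{itx}$, and use $|b_N|\le C\rho_N$. We obtain

$$\big|\mathbb Ee^{itT_N}-\mathbb Ee^{it(Z-b_N)}\big|\le Ct^2\rho_N^2\log^CN.\tag{18}$$

By Esseen's smoothing inequality [10, XVI.3], the left side of (16) is at most

$$\frac1\pi\int_{-N}^N\big|\mathbb Ee^{itT_N}-\mathbb Ee^{it(Z-b_N)}\big|\frac{\mathrm dt}{|t|}+\frac{24\,m_F}{\pi N}.$$

Use (18) for $|t|\le\log^2N$. By Proposition 3.7, the rest of the integral is $O(1/N)$. Since $\rho_N^2\ge J^2/N$, this proves (16). Finally, $H(t+b_N)=H(t)+b_NH'(t)+O(\rho_N^2)$ uniformly in $t$, which gives (17). □

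### 4.2. Lower bounds and tail criteria

Put $D(K):=\sum_{N\le K}N^{-1/2}\Delta_N$. We first record how $R$ reflects the tails. For $K\ge4$,

$$Q(1-2/K)-Q(2/K)\le R(K)\le\int_{-\infty}^\infty\min\Big\{1,\sqrt{K\,\mathbb P\{|\xi|\ge|z|\}}\Big\}\,\mathrm dz .$$

It follows that, for $r>2$,

$$\begin{aligned}
R(K)=O(K^{1/r})&\iff\sup_{t>0}t^r\,\mathbb P\{|\xi|>t\}<\infty,\\
R(K)=O(\log K)&\iff F\text{ has thin tails},\\
R(K)=O(1)&\iff F\text{ has bounded support}.
\end{aligned}\tag{19}$$

The next theorem determines the order of $D(K)$ without any regularity of the tails.

**Theorem 4.2.** Let A.2 and A.3 be fulfilled. Let $\mathbb E|\xi|^r<\infty$ for some $r>2$, and let the support of $F$ be unbounded. Then, for all sufficiently large $K$,

$$c\,m_F\,R(K)\le D(K)\le C\,m_F\,R(K),$$

where $c,C>0$ are absolute constants.

*Proof.* By (17),

$$|D(K)-m_FA(K)|=O\Big(1+\sum_{N\le K}R(N)\frac{\rho_N\log^CN}N\Big).$$

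By (19), $\rho_N=O(N^{1/r-1/2})$, so $\sum_NN^{-1}\rho_N\log^CN<\infty$. Since $R$ increases to infinity, dominated convergence shows that the right side is $o(R(K))$. Now apply Proposition 3.3. □

**Theorem 4.3.** Let A.2–A.4 be fulfilled.

1. $D(K)=O(\log K)$ if and only if $F$ has thin tails. In particular, if $F$ has heavy tails, then
$$\limsup_{N\to\infty}\sqrt N\,\Delta_N=\infty .$$
2. $\sum_NN^{-1/2}\Delta_N<\infty$ if and only if $F$ has bounded support.
3. For each $r>2$, $\Delta_N=O(N^{-(1/2-1/r)})$ if and only if $\sup_{t>0}t^r\,\mathbb P\{|\xi|>t\}<\infty$.

*Proof.* Each of the three conditions on $F$ implies a finite moment of some order greater than $2$. Then (5) and (17) give $\Delta_N=O(\rho_N)$. With (19), this proves sufficiency in assertion 3.

If the support is bounded, then $A(K)=O(1)$ and $\rho_N^2=O(1/N)$, so $D(K)=O(1)$ by (17). If the tails are thin and the support is unbounded, Theorem 4.2 and (19) give $D(K)=O(\log K)$.

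Conversely, each of the three conditions on $\Delta_N$ implies $D(K)=O(K^\gamma)$ for some $\gamma\in(0,1/2)$. We first deduce a moment condition. By Minkowski's inequality, $T_N$ and $Z$ have $L_2$ norms at most $J$. Hence

$$|b_N|\le\int_0^\infty\min\{\Delta_N,J^2t^{-2}\}\,\mathrm dt=2J\sqrt{\Delta_N}.$$

The Cauchy–Schwarz inequality gives $A(K)=O(K^{1/4}D(K)^{1/2})$. By Proposition 3.3, $R(K)=O(K^{1/4+\gamma/2})$. This exponent is below $1/2$, so (19) shows that $\xi$ has a finite moment of some order greater than $2$.

If the support is bounded, all three conditions on $F$ hold. Otherwise Theorem 4.2 gives $R(K)=O(D(K))$. In the three cases $D(K)$ is $O(\log K)$, $O(1)$ and $O(K^{1/r})$, respectively, and (19) completes the proof. □

### 4.3. Optimal values

**Corollary 4.4.** Let A.2–A.4 be fulfilled and $L>0$. Let $\pi_N(t)$ be the probability that $|\varphi(F,X)-\varphi(F^N,X)|\le Lt/\sqrt N$ holds for all $g_0$ satisfying A.1.

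1. If $F$ has heavy tails, then $\sup_t|\pi_N(t)-H(t)|$ is not $O(N^{-1/2})$.
2. The corrected error $\sup_t|\pi_N(t-b_N)-H(t)|$ is $O(N^{-1}\log^CN)$ if $F$ has thin tails. It is $O(N^{-(1-2/r)}\log^CN)$ if $\mathbb E|\xi|^r<\infty$ for some $r>2$.

*Proof.* By (2), $\pi_N(t)=\mathbb P\{T_N\le t\}$. Apply Theorem 4.3, (16) and (19). □

## 5. STUDY OF PARTICULAR DISTRIBUTIONS

For regular tails no averaging is needed, and the constant can be identified. Define

$$\kappa(0):=\frac13,\qquad\kappa(\gamma):=\frac1{\Gamma(\gamma)}\int_0^\infty q^{\gamma-1}\psi(q)\,\mathrm dq\quad\text{for }0<\gamma<\tfrac12 .$$

These numbers are positive and finite.

**Theorem 5.1.** Let A.2 and A.3 be fulfilled, and let $Q$ be locally absolutely continuous. Suppose that $q_F(u):=Q'(u)+Q'(1-u)$ is regularly varying at zero with index $-1-\gamma$, where $0\le\gamma<1/2$. Then

$$b_N\sim\kappa(\gamma)\,q_F(1/N)\,N^{-3/2},\qquad\Delta_N\sim m_Fb_N .$$

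*Proof.* All moments of order below $1/\gamma$ are finite. Hence A.4 holds and $\rho_N\le N^{\gamma-1/2+o(1)}$. By (4) and (5), for a small fixed $u_0>0$,

$$\sqrt N\,b_N=\frac{q_F(1/N)}N\int_0^{Nu_0}d_N(\lambda/N)\frac{q_F(\lambda/N)}{q_F(1/N)}\,\mathrm d\lambda+O(N^{-1/2}).$$

The integrand tends to $d(\lambda)\lambda^{-1-\gamma}$. Fix $0<\varepsilon<1/2-\gamma$. By Potter's bounds [5, Theorem 1.5.6], the ratio in the integrand is at most $2\lambda^{-1-\gamma}\max\{\lambda^\varepsilon,\lambda^{-\varepsilon}\}$ when $u_0$ is small and $N$ is large. With (5), this gives an integrable majorant.

The integral therefore tends to $\int_0^\infty d(\lambda)\lambda^{-1-\gamma}\mathrm d\lambda$, which equals $\kappa(\gamma)$ by (8). To see this for $\gamma=0$, let $q\to0$. For $\gamma>0$, multiply (8) by $q^{\gamma-1}/\Gamma(\gamma)$ and integrate over $q$.

Thus $b_N=N^{\gamma-1/2+o(1)}$, and the remainder in (17) is $o(b_N)$. □

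**1. Standard families.** Theorem 5.1 gives the following rates for distributions discussed in [15].

| Distribution | $\Delta_N/m_F$ is asymptotic to |
|---|---|
| standard normal | $\dfrac{\sqrt2}{3\sqrt{N\log N}}$ |
| exponential, mean $1$ | $\dfrac1{3\sqrt N}$ |
| Weibull, shape $p$, scale $1$ | $\dfrac{(\log N)^{1/p-1}}{3p\sqrt N}$ |
| standard log-normal | $\dfrac{\exp\sqrt{2\log N}}{3\sqrt{2N\log N}}$ |
| Pareto, shape $r>2$, scale $1$ | $\dfrac{\kappa(1/r)}r\,N^{-(1/2-1/r)}$ |

For the Pareto distribution with shape $3$, which is simulated in [15], the order is $N^{-1/6}$. Asymptotically, halving the error requires $64$ times as many observations.

**2. Uniform distribution.** Here $\mu$ is the Lebesgue measure on $(0,1)$. The periodic function $x^2-x+1/6$ in (6) has mean zero, and $1/\sigma$ is integrable. By the Riemann–Lebesgue lemma for periodic functions, (4)–(6) give $Nb_N\to-\mathbb EZ/12$.

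By (3), both $\mathbb P\{T_N>t\}$ and $\mathbb P\{Z>t\}$ are at most $2e^{-2t^2}$. Hence $|b_N|\le\Delta_N\sqrt{\log N}+O(N^{-2})$. Together with (17), this yields, for large $N$,

$$\frac c{N\sqrt{\log N}}\le\Delta_N\le\frac{C\log^CN}N .$$

So the $\mathcal L_1$ version of the Cramér–von Mises statistic converges with exact exponent $1$, although the norm is not smooth.

**3. A thin-tailed distribution with gaps.** The averaging in assertion 1 of Theorem 4.3 cannot be omitted. Let $N_j:=2^{2^j}$ and

$$Q(u):=u+\sum_{j\ge1}(\log N_j)\,\mathbf 1\{u>1-1/N_j\}.$$

This distribution is absolutely continuous. It has thin tails, because $Q(1-u)\le1+2\log(1/u)$.

Take $N=N_j$. By (5), the Lebesgue part of $\mu$ and the atoms other than the $j$-th contribute $o(1)$ to $\sqrt Nb_N$. The $j$-th atom contributes $(d(1)+o(1))\log N$, where $d(1)=\sqrt{2/\pi}-2/e>0$. By (17), along this subsequence,

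$$\Delta_N\sim m_F\Big(\sqrt{2/\pi}-\frac2e\Big)\frac{\log N}{\sqrt N}.$$

## 6. CONCLUSION – DISCUSSION

Under A.2–A.4, the uniform error of the empirical optimal values has order $N^{-1/2}$ for thin and heavy tails alike. The two classes are separated by the accuracy of the limit law: thin tails are exactly those for which the Berry–Esseen rate holds in logarithmic mean. The exponent $1/2-1/r$ of [15] is not sharp for the size of the error, but it is sharp for the accuracy of its distribution. In both cases the obstruction is the deterministic shift $b_N$. This shift can be computed from (4) when $F$ is known, as it is in Monte Carlo scenario generation.

We have not optimized the power of the logarithm in (16), and the expansion is informative only when $\rho_N$ decreases faster than that power grows. A moment of order greater than $2$ is enough for this. The results concern one scalar random element and the error that is uniform over the class A.1. They do not cover random vectors, or stable distributions with index below $2$, for which A.4 fails.
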